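\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ga}{\alpha}
\newcommand{\gb}{\beta}
\newcommand{\go}{\omega}
\newcommand{\gl}{\lambda}
\newcommand{\tri}{\triangle}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Optimal quantization for a stretched Sierpi\'nski triangle]{Optimal quantization for a nonuniform stretched Sierpi\'nski triangle and for well-separated self-similar measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

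\begin{abstract}
Let $P_0$ be the self-similar measure with ratios $\frac14,\frac14,\frac12$ and weights $\frac15,\frac15,\frac35$ on a stretched Sierpi\'nski triangle. For every $n$ we give a closed formula for its optimal sets of $n$-means, their number, and the $n$th quantization error, and we evaluate its quantization coefficient. The induction formula stated for $P_0$ by Pandey and Roychowdhury gives non-optimal sets for $n=7$ and, when iterated, for all large $n$; we correct it. Our description of the optimal sets persists under all sufficiently small perturbations of the maps and weights.

We also treat $N$ similarities of $\R^d$ with unequal ratios and weights, under an explicit separation inequality. For every $n\ge N$, each optimal set is then a union of scaled copies of smaller optimal sets. If the first $N-1$ differences of the quantization errors are also nonincreasing, which is automatic for $N\le3$, a closed formula expresses all optimal sets through those with fewer than $N$ elements.
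\end{abstract}
\maketitle

\section{Introduction}
Quantization asks how well a probability measure can be represented by a prescribed number of points. The standard mathematical reference is \cite{GL}. The decay of the error is understood for many measures, but the minimizing sets are rarely known.

\begin{defi}
Let $P$ be a Borel probability measure on $\R^d$ with compact infinite support. The \emph{distortion error} of a finite set $\ga$ and the \emph{$n$th quantization error} are
\[V(P;\ga)=\int\dist(x,\ga)^2\,dP(x),\qquad V_n=\inf\{V(P;\ga):1\le\card(\ga)\le n\}.\]
A minimizer is an \emph{optimal set of $n$-means}, and $\C_n$ is the collection of these sets. The \emph{Voronoi region} of $a\in\ga$ is $\{x:\|x-a\|=\dist(x,\ga)\}$. If $n^{2/D}V_n$ has a finite positive limit, then $D$ is the \emph{quantization dimension} and the limit is the \emph{quantization coefficient}.
\end{defi}

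We use the following standard facts without further comment (see \cite[Section~4]{GL}).

\begin{prop}
Optimal sets of $n$-means exist and have exactly $n$ elements. Their Voronoi regions have positive probability and overlap in null sets. Each element is the centroid of its region.
\end{prop}

Graf and Luschgy \cite{GL2} found the optimal sets for the classical Cantor distribution. For self-similar measures with disjoint pieces they proved a recursion for $V_n$ that holds for all sufficiently large $n$ \cite[Section~14]{GL}. Kreitmeier \cite{K} determined optimal sets for \emph{uniform} distributions on certain Cantor-like sets in higher dimensions, assuming a separation property and monotonicity of the first error differences. \c C\"omez and Roychowdhury \cite{CR} studied the uniform stretched Sierpi\'nski triangle with ratio $\frac13$. Induction formulas for individual measures with unequal weights appear in \cite{LR,R,PR}.

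The starting point of this paper is the work of Pandey and Roychowdhury \cite{PR}. Let $v_1,v_2,v_3$ be the vertices $(0,0),(1,0),(\frac12,\frac{\sqrt3}2)$ of an equilateral triangle $\tri$, and let
\begin{equation}\label{P0}
S_i(x)=v_i+s_i(x-v_i),\qquad (s_i)=(\tfrac14,\tfrac14,\tfrac12),\qquad (p_i)=(\tfrac15,\tfrac15,\tfrac35).
\end{equation}
Let $P_0$ be the probability measure with $P_0=\sum p_iP_0\circ S_i^{-1}$. The main result of \cite{PR}, Theorem~3.10, asserts that an optimal set of $(n+1)$-means for $P_0$ arises from an optimal set of $n$-means by splitting an element whose region has the largest error. The final remark of that paper leaves open the problem of a closed formula.

\subsection*{Delineation}
Section~2 introduces a version of the problem in which a point may pay a penalty instead of being quantized. Section~3 treats self-similar measures with $N$ pieces that satisfy the inequality \eqref{sep}. For these, no optimal Voronoi region is shared by two pieces once $n\ge N$. The measure $P_0$ violates \eqref{sep}, and Section~4 proves the same conclusion for $P_0$ and all sufficiently close systems by a finer argument. The main results are in Section~5. Theorem~\ref{main} gives the closed formula in both situations; for $N\ge4$ it needs an additional monotonicity assumption. Theorem~\ref{mainP0} makes the formula fully explicit for $P_0$. In Section~6 we evaluate the quantization coefficient of these measures in the non-arithmetic case. We also show there that the rule of \cite{PR} fails at $n=7$, and that its iterates have an error asymptotically about $4.3\%$ above the optimum.

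\subsection*{Significance of the work}
Theorem~\ref{mainP0} corrects the main theorem of \cite{PR} and supplies the closed formula asked for there. Theorem~\ref{main} extends results of the type in \cite{K} to open families with unequal ratios and weights.

Several ingredients come from earlier work. The optimal sets of two- and three-means for $P_0$, and the absence of shared regions, are stated in \cite{PR}. The arguments there assume that optimal sets inherit the symmetry of $P_0$, and one case is omitted, so we prove these statements independently. Ordering increments by marginal gain is classical \cite{Fo}, and the correct comparison of two increments for $P_0$ is already in \cite[Lemma~3.9]{PR}. Penalties and dual certificates are borrowed from facility location \cite{CKMN,JV}. For certificates of exact optimality in clustering with a fixed number of clusters, see \cite{ABC,LLL}. The new tools are Lemmas~\ref{penalty} and~\ref{glue}, which handle all $n$ at once.

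\section{Basic definitions and lemmas}
Let $N\ge2$ and $I=\{1,\dots,N\}$. Let $S_i$, $i\in I$, be contractive similarities of $\R^d$ with ratios $s_i$ and attractor $K$. Let $P=\sum p_iP\circ S_i^{-1}$ be the self-similar probability measure with weights $p_i>0$. We always assume that the \emph{pieces} $K_i=S_i(K)$ are disjoint. Write $m$ for the mean of $P$, and put
\[V=V_1,\qquad g_k=V_k-V_{k+1}>0,\qquad w_i=p_is_i^2,\qquad w=\max_iw_i.\]
Let $I^*$ be the set of finite words, including the empty word. For $\go\in I^*$, let $S_\go$ be the corresponding composition and $p_\go,w_\go$ the corresponding products. The set $K_\go=S_\go(K)$ has centroid $a(\go)=S_\go(m)$. The centroid of $K_\go\cup K_\tau$ is denoted by $a(\go,\tau)$.

For a set $B$ of positive probability with centroid $b$, put $E(B)=\int_B\|x-b\|^2dP$. Then $E(K_\go)=w_\go V$, and
\begin{equation}\label{var}
\int_B\|x-c\|^2dP=E(B)+P(B)\|b-c\|^2,\qquad 2P(B)E(B)=\iint_{B\times B}\|x-y\|^2dP\,dP.
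\end{equation}
For a partition of $K$ into sets $B_j$ with probabilities $t_j>0$ and centroids $b_j$, this gives
\begin{equation}\label{between}
V-\sum_jE(B_j)=\sum_jt_j\|b_j-m\|^2=\sum_{i<j}t_it_j\|b_i-b_j\|^2.
\end{equation}

\begin{lemma}\label{gains}
Every Borel set $B$ satisfies $\|\int_B(x-m)\,dP\|^2\le g_1P(B)(1-P(B))$, with equality for the regions of an optimal set of two-means. Moreover, $V-V_k\le(k-1)g_1$ and $g_k\le g_1$ for all $k\ge1$.
\end{lemma}
\begin{proof}
The first assertion is \eqref{between} for $B$ and its complement. Now take the partition given by an optimal set of $k$-means, $k\ge2$. The first assertion yields $t_j\|b_j-m\|^2\le g_1(1-t_j)$, and summation gives $V-V_k\le(k-1)g_1$. Merging $B_i$ and $B_j$ raises the error by $t_it_j\|b_i-b_j\|^2/(t_i+t_j)$, which must be at least $g_{k-1}$. Hence $V-V_k\ge g_{k-1}\sum_{i<j}(t_i+t_j)=(k-1)g_{k-1}$, and so $g_{k-1}\le g_1$.
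\end{proof}

Call a set \emph{shared} if it meets two different pieces with positive probability. For $n\ge N$, we say that $P$ \emph{splits at $n$} if no optimal set of $n$-means has a shared Voronoi region. Put
\[W_n=\min\Big\{\sum_iw_iV_{n_i}: n_i\ge1,\ \sum_in_i=n\Big\}.\]

\begin{lemma}\label{split}
For $n\ge N$ we have $V_n\le W_n$. If $P$ splits at $n$, then $V_n=W_n$, and $\C_n$ consists exactly of the sets $\bigcup_iS_i(\gb_i)$, where $(n_i)$ attains $W_n$ and $\gb_i\in\C_{n_i}$. If in addition $n>N$, then $g_{n-1}\le wg_1$.
\end{lemma}
\begin{proof}
Each of the listed sets has distortion error at most $W_n$. Suppose that $P$ splits at $n$, and let $\ga\in\C_n$. Let $\ga^i$ consist of the $n_i\ge1$ elements whose regions meet $K_i$ with positive probability. Then
\[V_n=\sum_iw_iV(P;S_i^{-1}\ga^i)\ge\sum_iw_iV_{n_i}\ge W_n,\]
so equality holds throughout. If $n>N$, some $n_i$ is at least $2$. Lowering it by one gives $V_{n-1}\le V_n+w_ig_{n_i-1}\le V_n+wg_1$.
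\end{proof}

A \emph{penalty} is a continuous function $\pi:K\to[0,\infty)$. For $n\ge0$ define
\[R(\pi;\ga)=\int\min\{\pi(x),\dist(x,\ga)^2\}\,dP,\qquad R_n(\pi)=\min_{\card(\ga)\le n}R(\pi;\ga).\]
The minimum is attained by a subset of the convex hull of $K$. We have $R_0(\pi)=\int\pi\,dP$, and $R_n(\pi)\le V_n$ for $n\ge1$. Given $\ga$, let $B_0=\{x\in K:\pi(x)<\dist(x,\ga)^2\}$. Partition $K\setminus B_0$ according to a nearest element of $\ga$, and let $B_1,\dots,B_k$ be the parts of positive probability. Then $k\le\card(\ga)$ and
\begin{equation}\label{Rpart}
R(\pi;\ga)\ge\int_{B_0}\pi\,dP+\sum_{j=1}^kE(B_j).
\end{equation}

The next lemma gives a penalty that is never worth paying, whatever the value of $n\ge1$.

\begin{lemma}\label{penalty}
If $\pi(x)\ge\|x-m\|^2+V$ on $K$, then $R_n(\pi)=V_n$ for every $n\ge1$.
\end{lemma}
\begin{proof}
Translate so that $m=0$. Let $\card(\ga)\le n$, and put $\delta=P(B_0)$ and $u=1-\delta$. The inequality $R(\pi;\ga)\ge V_n$ is clear if $\delta$ is $0$ or $1$, so assume $0<\delta<1$. For $j\ge1$ let $t_j$ and $b_j$ be the probability and centroid of $B_j$. Put $\bar b=u^{-1}\sum t_jb_j$ and $T=\sum t_j\|b_j-\bar b\|^2$. The centroid of $B_0$ is $-u\bar b/\delta$, so \eqref{between} gives
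\[V\ge T+u\|\bar b\|^2+u^2\|\bar b\|^2/\delta=T+u\|\bar b\|^2/\delta.\]
Together with \eqref{Rpart}, this yields
\[R(\pi;\ga)\ge V+\delta V-T-u\|\bar b\|^2\ge V-uT.\]
The measures $\mu_j=P|_{B_j}+(t_j/u)P|_{B_0}$, $1\le j\le k$, add up to $P$. They have masses $t_j/u$ and centroids $c_j=u(b_j-\bar b)$. Therefore
\[V_n\le\sum_j\int\|x-c_j\|^2d\mu_j=V-\sum_j\frac{t_j}u\|c_j\|^2=V-uT.\qedhere\]
\end{proof}

\begin{lemma}\label{glue}
Let $\pi$ be a penalty such that, for all $i\ne j$,
\begin{equation}\label{orth}
\pi(x)+\pi(y)<\|x-y\|^2\quad\text{for $P\otimes P$-almost all }(x,y)\in K_i\times K_j.
\end{equation}
Put $\pi_i=s_i^{-2}\,\pi\circ S_i$ and
\[L_n=\min\Big\{\sum_iw_iR_{n_i}(\pi_i):n_i\ge0,\ \sum_in_i=n\Big\}.\]
Then $R_n(\pi)\ge L_n$. If some optimal set of $n$-means has a shared region, then $V_n>L_n$.
\end{lemma}
\begin{proof}
Put $e(B)=\int_B\pi\,dP-E(B)$. By \eqref{var},
\[2P(B)e(B)=\iint_{B\times B}\big(\pi(x)+\pi(y)-\|x-y\|^2\big)\,dP\,dP.\]
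Hence $P(B)e(B)\le\sum_iP(B\cap K_i)e(B\cap K_i)$, where null sets are omitted, and the inequality is strict if $B$ is shared. So some part $B'=B\cap K_i$ of positive probability has $e(B')\ge e(B)$, again strictly if $B$ is shared.

Let $B_1,\dots,B_k$ be disjoint sets of positive probability, with $k\le n$. Suppose that $n_i$ of the sets $B_j'$ lie in $K_i$. Use the centroids of these $n_i$ sets as centers, and pay the penalty on the rest of $K_i$. This shows that
\[\int\pi\,dP-\sum_je(B_j)\ge\sum_i\Big(\int_{K_i}\pi\,dP-\sum_{B_j'\subset K_i}e(B_j')\Big)\ge\sum_iw_iR_{n_i}(\pi_i)\ge L_n.\]
With \eqref{Rpart} this proves the first claim. For the second, let the $B_j$ be the Voronoi partition of the optimal set. The left side is then $V_n$, and the first inequality is strict.
\end{proof}

\section{Optimal sets of $n$-means under a separation condition}
Put $\kappa_i=\max\{s_i^2V,\ wg_1/p_i\}$. We call $P$ \emph{well separated} if, for all $i\ne j$ and $P\otimes P$-almost all $(x,y)\in K_i\times K_j$,
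\begin{equation}\label{sep}
\|x-y\|^2>\|x-a(i)\|^2+\|y-a(j)\|^2+\kappa_i+\kappa_j.
\end{equation}
To verify this, one may replace $g_1$ by any upper bound, such as $V$.

\begin{prop}\label{general}
If $P$ is well separated, then $P$ splits at every $n\ge N$, and $g_{N-1}>wg_1$.
\end{prop}
\begin{proof}
Let $\pi(x)=\|x-a(i)\|^2+\kappa_i$ on $K_i$. Then \eqref{orth} holds, and $\pi_i(x)=\|x-m\|^2+\kappa_i/s_i^2$. By Lemma~\ref{penalty},
\[R_k(\pi_i)=V_k\quad(k\ge1),\qquad w_iR_0(\pi_i)=w_iV+p_i\kappa_i\ge w_iV+wg_1.\]
Let $n\ge N$, and let $(n_i)$ attain $L_n$. If $n_i=0$, then $n_j\ge2$ for some $j$. Moving one unit from $j$ to $i$ saves at least $wg_1$, and by Lemma~\ref{gains} it costs at most $wg_1$. So we may assume that all $n_i\ge1$. Thus $L_n=W_n\ge V_n$, and $P$ splits at $n$ by Lemma~\ref{glue}.

By Lemma~\ref{gains} we also have $w_iR_k(\pi_i)\ge w_iV-(k-1)wg_1$ for all $k\ge0$. Hence $L_{N-1}\ge\sum w_iV+wg_1=V_N+wg_1$. An optimal set of $(N-1)$-means must have a shared region, so $V_{N-1}>L_{N-1}$.
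\end{proof}

\begin{remark}\label{examples}
Suppose that $\diam K\le1$. Let $s=\max s_i$ and $\rho=\max p_i/\min p_i$. By \eqref{var} and \eqref{between}, $V\le\frac12$ and $g_1\le\frac14$. Also $\|x-a(i)\|<s$ on $K_i$. So $P$ is well separated whenever
\[\dist(K_i,K_j)^2\ge s^2\big(2+\max\{1,\rho/2\}\big)\qquad(i\ne j).\]
For homotheties centered at the vertices of a regular simplex of side $1$, in any dimension, $\dist(K_i,K_j)\ge1-2s$. This covers all ratios $s_i\le\frac14$ with $\rho\le4$, all ratios $s_i\le\frac15$ with $\rho\le14$, and all ratios $s_i\le\frac1{10}$ with $\rho\le124$.

For the triangle with equal weights and equal ratios $s$, we have $\kappa_i=s^2V$ with $V=\frac{1-s}{3(1+s)}$, and $\|x-a(i)\|^2<s^2/3$ almost everywhere on $K_i$. So \eqref{sep} follows from $\frac{4s^2}{3(1+s)}\le(1-2s)^2$. This holds for all $s\le\frac13$, which includes the measure of \cite{CR}.
\end{remark}

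\begin{remark}
A restriction on the weights is necessary. If the conclusions of Proposition~\ref{general} hold, then merging $K_i$ and $K_j$ shows that $\|a(i)-a(j)\|^2>wg_1(1/p_i+1/p_j)$. For $\diam K\le1$, condition \eqref{sep} differs from this necessary condition only by terms of order $s$.
\end{remark}

For $N=3$, Proposition~\ref{general} reduces everything to two-means. The next lemma determines these when the pieces are small.

\begin{lemma}\label{twomeans}
If $\diam K_i<2p_i\|a(i)-m\|$ for all $i$, then the regions of every optimal set of two-means are unions of pieces, up to null sets. For $N=3$ it follows that $g_1=\max_i\frac{p_i}{1-p_i}\|a(i)-m\|^2$.
\end{lemma}
\begin{proof}
Put $z(B)=\int_B(x-m)\,dP$ and $Q(B)=g_1P(B)(1-P(B))-\|z(B)\|^2\ge0$. Let $B$ be an optimal region. Then $Q(B)=0$ and $2\|z(B)\|\le\sqrt{g_1}$. Suppose that $t=P(B\cap K_i)/p_i$ lies in $(0,1)$, and put $\bar z=t\,z(B\cup K_i)+(1-t)z(B\setminus K_i)$. The vector $z(B)-\bar z$ is $p_it(1-t)$ times the difference of the centroids of $K_i\cap B$ and $K_i\setminus B$. Hence
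\begin{align*}
0&\le tQ(B\cup K_i)+(1-t)Q(B\setminus K_i)\\
&=\|z(B)\|^2-\|\bar z\|^2-t(1-t)p_i^2\big(g_1+\|a(i)-m\|^2\big)\\
&\le p_it(1-t)\sqrt{g_1}\,\big(\diam K_i-2p_i\|a(i)-m\|\big)<0,
\end{align*}
a contradiction. The value of $g_1$ now follows from \eqref{between}.
\end{proof}

\section{Optimal sets of $n$-means for the nonuniform triangle}
Until Proposition~\ref{near}, let $P=P_0$. In this section only, $(\xi,\eta)$ denotes the point $(\frac12+\frac\xi{32},\frac{\sqrt3\,\eta}{32})$, and all squared distances are multiplied by $1024$. Thus a vector $(\xi,\eta)$ has squared length $\xi^2+3\eta^2$. The triangles $\tri_\go=S_\go(\tri)$ that we need are the following, together with the mirror images $\tri_2,\tri_{32}$ of $\tri_1,\tri_{31}$ in the line $\xi=0$.
\[\begin{array}{c|c|l|c}
\go&p_\go&S_\go v_1,\ S_\go v_2,\ S_\go v_3&a(\go)\\\hline
\emptyset&1&(-16,0),\ (16,0),\ (0,16)&(0,8)\\
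1&0.2&u_1=(-16,0),\ u_2=(-8,0),\ u_3=(-12,4)&(-12,2)\\
3&0.6&(-8,8),\ (8,8),\ (0,16)&(0,12)\\
31&0.12&q=(-8,8),\ (-4,8),\ (-6,10)&(-6,9)\\
33&0.36&(-4,12),\ (4,12),\ (0,16)&(0,14)
\end{array}\]
Here $w_1=w_2=\frac1{80}$, $w_3=\frac3{20}$, $a(1,2)=(0,2)$ and $a(31,32)=(0,9)$. By \eqref{between}, $V-W_3=129.6$. Since $W_3=\frac7{40}V$, we get $V=\frac{1728}{11}$. Put
\[\ga_2=\{a(1,2),a(3)\},\quad\ga_3=\{a(1),a(2),a(3)\},\quad\ga_4=\{a(1),a(2),a(31,32),a(33)\}.\]
Since $m=\frac14v_1+\frac14v_2+\frac12v_3$, every convex function $f$ satisfies
\begin{equation}\label{convex}
\int_{K_\go}f\,dP\le p_\go\big(\tfrac14f(S_\go v_1)+\tfrac14f(S_\go v_2)+\tfrac12f(S_\go v_3)\big).
\end{equation}
We apply this to positive parts $f_+$ of affine functions. Note that $\|x-a\|^2-\|x-c\|^2$ is affine in $x$.

\begin{lemma}\label{H0}
Let $H_0(c)=\int(72+\|x-m\|^2-\|x-c\|^2)_+\,dP$. For each $c$, either $H_0(c)<72-\frac23$, or $H_0(c)\le72-t\|c-b\|^2$ for one of the pairs $(t,b)=(1,m)$, $(\frac25,a(1,2))$, $(\frac35,a(3))$.
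\end{lemma}
\begin{proof}
Apply \eqref{convex} to $\go=1,2,31,32,33$. Then use convexity again, with
\[(\pm4,8)=\tfrac34(\pm8,8)+\tfrac14(\mp8,8),\qquad(\pm4,12)=\tfrac23(\pm6,10)+\tfrac13(0,16).\]
This bounds $H_0(c)$ by the same integral against a measure $\nu$ with mean $m$ and eleven atoms:
\[\begin{array}{c|cccccc}
\text{atom}&(\pm8,0)&(\pm16,0)&(\pm12,4)&(\pm8,8)&(\pm6,10)&(0,16)\\\hline
100\times\text{mass}&5&5&10&6&12&24
\end{array}\]
Let $A$ be the set of atoms at which the integrand is positive. If $A$ is empty or contains all atoms, the assertion is immediate. Otherwise, let $t$ and $b$ be the mass and centroid of $A$, and let $G=t\|b-m\|^2/(1-t)$. Then
\begin{equation}\label{arc}
H_0(c)\le t\big(72+\|b-m\|^2-\|b-c\|^2\big)=72-(1-t)(72-G)-t\|c-b\|^2.
\end{equation}

All atoms lie on the boundary of $\tri$, and $A$ is cut out by a half-plane. So $A$ consists of cyclically consecutive atoms. Since $G$ is unchanged by complementation and reflection, it suffices to compute it for such sets avoiding $(0,16)$, up to reflection. Let $(T_j,X_j,Y_j)$ be $100\int(1,\xi,8-\eta)\,d\nu$ over the first $j$ atoms with $\xi>0$, in the order listed. For $j=0,\dots,5$ these triples are
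\[(0,0,0),\ (5,40,40),\ (10,120,80),\ (20,240,120),\ (26,288,120),\ (38,360,96).\]
Put $(T_{-j},X_{-j},Y_{-j})=(-T_j,X_j,-Y_j)$. The sets in question have the triples
\[(T,X,Y)=(T_j-T_i,X_j-X_i,Y_j-Y_i),\qquad -j\le i<j,\]
and $G=(X^2+3Y^2)/(T(100-T))$. Rounded up to one decimal, the values of $G$ are
\[\begin{array}{c|cccccccccc}
j\backslash i&-5&-4&-3&-2&-1&0&1&2&3&4\\\hline
1&&&&&21.4&13.5\\
2&&&&48&39.0&37.4&23.6\\
3&&&72&64&62.3&63&46.5&21.4\\
4&&69.3&70.5&64.4&64.7&65.6&48.7&24.6&4.1\\
5&60.7&63&63.4&60.4&64.5&66.8&50.6&29.0&11.0&6.6
\end{array}\]
The entry $72$ is exact, and gives the last two pairs of the lemma. In all other cases $(1-t)(72-G)>\frac23$. Indeed, $1-t\ge0.05$ always, $1-t\ge0.2$ for the entries between $51$ and $67$, and $1-t\ge0.46$ for the entries $69.3$ and $70.5$. Now apply \eqref{arc}.
\end{proof}

\begin{prop}\label{two}
The set $\ga_2$ is the only optimal set of two-means, and $g_1=72$.
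\end{prop}
\begin{proof}
By \eqref{between}, $V(P;\ga_2)\le V-72$. If $\ga$ is optimal, then by Lemma~\ref{H0},
\[144\le V+72-V(P;\ga)=\int\max_{c\in\ga}\big(72+\|x-m\|^2-\|x-c\|^2\big)dP\le\sum_{c\in\ga}H_0(c)\le144.\]
So $V_2=V-72$ and $\ga\subset\{m,a(1,2),a(3)\}$. The point $m$ lies strictly between the two elements of $\ga$, so $\ga=\ga_2$.
\end{proof}

The corner $q$ is almost equidistant from $a(1)$ and $a(3)$, so near $q$ we need a sharper estimate than \eqref{convex}. Put $q_t=q+t(a(31)-q)=(-8+2t,8+t)$.

\begin{lemma}\label{corner}
Let $f$ be affine, and put $\gb_2=f(q)-f(-4,8)$ and $\gb_3=f(q)-f(-6,10)$. If $\gb_2\le2\gb_3\le9\gb_2$, then $\int_{K_{31}}f_+\,dP\le0.12\,t\,f(q_t)$ for some $t\in[0,1]$.
\end{lemma}
\begin{proof}
The affine function $\ell=f(q)-f\circ S_{31}$ has the nonnegative values $0,\gb_2,\gb_3$ at $v_1,v_2,v_3$. It suffices to show that
\begin{equation}\label{lorenz}
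\int_B\ell\,dP\ge P(B)^2\ell(m)\quad\text{for every Borel set }B.
\end{equation}
Indeed, for $B=\{f\circ S_{31}>0\}$ and $t=P(B)$, this gives $\int_Bf\circ S_{31}\,dP\le t(f(q)-t\ell(m))=tf(q_t)$.

We may assume that $\ell(m)=\gb_2/4+\gb_3/2=1$. Then $\gamma=15\gb_2$ lies in $[6,30]$. Let $\sigma=\sup_B(P(B)^2-\int_B\ell\,dP)\in[0,1]$. Given $B$, put $t_i=P(S_i^{-1}B)$. We have $\ell\circ S_i=s_i\ell+(1-s_i)\ell(v_i)$ and $\int_{S_i^{-1}B}\ell\,dP\ge t_i^2-\sigma$. Therefore
\begin{align*}
100\Big(P(B)^2-\int_B\ell\,dP\Big)&\le40\sigma-t_1^2-t_2^2+8t_1t_2+6t_3^2+24t_3(t_1+t_2)-\gamma t_2-(60-\gamma)t_3\\
&\le40\sigma+6t_2+30t_3+24t_2t_3-\gamma t_2-(60-\gamma)t_3\\
&=40\sigma+24t_2t_3-(\gamma-6)t_2-(30-\gamma)t_3\le40\sigma.
\end{align*}
Hence $\sigma=0$, which is \eqref{lorenz}.
\end{proof}

We now build a certificate for three- and four-means. Let $\gl=w_3g_1=10.8$. Let $\ell_0$ be the affine function with values $0,12,54$ at $q,(-4,8),(-6,10)$, so that $\ell_0(q_t)=30t$. On $K_{31}$ put $\chi=\varepsilon-(7-\ell_0)_+$, where $\varepsilon\ge0$ is chosen so that $\int_{K_{31}}\chi\,dP=0$. By Lemma~\ref{corner}, $\varepsilon\le\max_tt(7-30t)=\frac{49}{120}<\frac5{12}$. Extend $\chi$ to $K_{32}$ by reflection and to $K_{33}$ by $0$. Then
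\begin{equation}\label{chi}
-7\le\chi\le\tfrac12,\qquad\int_{K_3}\chi_+\,dP\le0.1,\qquad\chi\le\ell_0-6.5\ \text{ on }K_{31}.
\end{equation}
Define
\[\phi(x)=\begin{cases}\|x-a(i)\|^2+54,&x\in K_i,\ i=1,2,\\ \|x-a(3)\|^2+18+\chi(x),&x\in K_3,\end{cases}\qquad H_i(c)=\int_{K_i}\big(\phi(x)-\|x-c\|^2\big)_+dP.\]
The function $\phi$ is continuous on $K$, and $\int\phi\,dP=W_3+3\gl$.

\begin{lemma}\label{cert}
For all $c\in\R^2$ we have $H(c):=H_1(c)+H_2(c)+H_3(c)\le\gl$. Equality is possible only for $c\in\ga_3\cup\ga_4$.
\end{lemma}
\begin{proof}
Put $f(x)=18+\|x-a(3)\|^2-\|x-c\|^2$.

\emph{Claim. $H_3(c)\le\gl$, with equality only if $c$ is $a(3)$, $a(31,32)$ or $a(33)$.}

Suppose that $H_3(c)\ge\gl$. By scaling, $\int_{K_3}f_+\,dP=0.15\,H_0(S_3^{-1}c)$. So \eqref{chi} gives $H_0(S_3^{-1}c)\ge72-\frac23$. By Lemma~\ref{H0}, $\|c-c_0\|^2\le1/(6t)$, where $c_0=S_3(b)$ for one of the three pairs $(t,b)$. Let $f_0$ be the function $f$ with $c_0$ in place of $c$. For $x\in\tri_{31}\cup\tri_{32}$ we have the following bounds. The last column uses $|f(x)-f_0(x)|\le2\|x-c_0\|\|c-c_0\|+\|c-c_0\|^2$.
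\[\begin{array}{c|cccc}
c_0&\|c-c_0\|&\|x-c_0\|&f_0(x)&f(x)\\\hline
a(3)&\le0.41&\le10.6&=18&>9\\
a(31,32)&\le0.65&\le8.2&\ge27&>15\\
a(33)&\le0.53&\le13.2&\le-18&<-3
\end{array}\]
Thus $f$ and $f+\chi$ have the same constant sign on $K_{31}\cup K_{32}$. Since $\chi$ has integral zero there, $H_3(c)=0.15\,H_0(S_3^{-1}c)$. The claim now follows from Lemma~\ref{H0}.

By symmetry, assume that $c=(\xi,\eta)$ has $\xi\le0$. By \eqref{convex},
\begin{equation}\label{H1}
H_1(c)\le0.05(82-\|c-u_1\|^2)_++0.05(82-\|c-u_2\|^2)_++0.1(66-\|c-u_3\|^2)_+.
\end{equation}
The same bound with reflected vertices holds for $H_2(c)$. Let $A$ be the set of those $u_j$ whose term in \eqref{H1} is positive. If $A$ is empty, then $H_1(c)=H_2(c)=0$, and the claim applies. Assume therefore that there is some $u\in A$.

The convex hull of the four points $y=(4,8),(8,8),(0,16),(-4,12)$ contains $\tri_{32}\cup\tri_{33}$. At these points, $18.5+\|y-a(3)\|^2$ equals $82.5$, $130.5$, $66.5$, $34.5$. On the other hand, $\|y-c\|^2\ge\frac12\|y-u\|^2-\|u-c\|^2$ is at least $86$, $142$, $222$, $62$. So $f+\frac12<0$ on $\tri_{32}\cup\tri_{33}$, and only $K_{31}$ contributes to $H_3(c)$.

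\emph{Case 1. $A=\{u_2\}$.} Here $H_1(c)\le4.1$, $H_2(c)\le0.05(82-64)=0.9$, and $\sqrt3\,\eta<\sqrt{82}$. The squared distances from $c$ to $q$ and $(-4,8)$ exceed $(\sqrt{192}-\sqrt{82})^2>23$. The squared distance to $(-6,10)$ exceeds $(\sqrt{300}-\sqrt{82})^2>66.5$. Applying \eqref{convex} to $(f+\frac12)_+$ gives $H_3(c)\le0.03(130.5-23)+0.03(82.5-23)=5.01$. Hence $H(c)\le10.01<\gl$.

\emph{Case 2. $A$ contains $u_1$ or $u_3$.} Then $\xi<-3$, so $H_2(c)=0$. Also $\eta<9$, and $\eta<6$ if $u_1\in A$. The function $3\eta-8\xi-36$ has Lipschitz constant $\sqrt{67}$, and takes the values $92>\sqrt{67\cdot82}$ at $u_1$ and $72>\sqrt{67\cdot66}$ at $u_3$. So it is positive at $c$. For the function $f+\frac12$ we have $\gb_2=-8\xi$ and $\gb_3=144-4\xi-12\eta$. Hence
\[2\gb_3-\gb_2=288-24\eta>0,\qquad9\gb_2-2\gb_3=8(3\eta-8\xi-36)>0,\]
and Lemma~\ref{corner} applies to $f+\frac12$. If $u_1\in A$, it also applies to $f+\ell_0-6.5$, since the first of these two quantities then drops by $96$ and the second is unchanged.

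Let $\mu$ and $b$ be the mass and centroid of $A$ for the weights in \eqref{H1}. Then $H_1(c)\le e-\mu\|c-b\|^2$, where $e=\mu(54+\|b-a(1)\|^2)$. Minimizing over $c$ shows that
\begin{equation}\label{merge}
\mu\|c-b\|^2+0.12\,t\|c-q_t\|^2\ge0.12\,t\,F(t),\qquad\text{where }F(t)=\frac{\|q_t-b\|^2}{1+0.12\,t/\mu}.
\end{equation}

\emph{Subcase (i). $A=\{u_1,u_2,u_3\}$.} Now $\mu=0.2$, $b=a(1)$ and $e=\gl$. By \eqref{chi} and Lemma~\ref{corner}, there is $t\in[0,1]$ with
\[H_3(c)\le0.12\,t\big(123.5-26t+7t^2-\|c-q_t\|^2\big).\]
We have $123.5-26t+7t^2<F(t)$, because
\begin{align*}
(123.5-26t+7t^2)(1+0.6t)&=123.5+48.1t-8.6t^2+4.2t^3\\
&<124+52t+7t^2=\|q_t-a(1)\|^2.
\end{align*}
If $t>0$, then \eqref{merge} gives $H(c)<\gl$. If $t=0$, then $H(c)\le\gl-0.2\|c-a(1)\|^2$.

\emph{Subcase (ii). $A$ is a proper subset.} We have $18.5+\|q_t-a(3)\|^2=18.5+7(4-t)^2\le130.5-49t$. Suppose that $F\ge F_0$ on $[0,1]$. Then Lemma~\ref{corner} for $f+\frac12$ and \eqref{merge} give
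\[H(c)\le e+\max_t0.12\,t(130.5-F_0-49t)\le e+\tfrac{0.03}{49}(130.5-F_0)^2.\]
The five possibilities are as follows.
\[\begin{array}{c|cclcc}
A&\mu&e\le&\|q_t-b\|^2\ge&F_0&H(c)<\\\hline
\{u_1\}&0.05&4.1&256&50&8.1\\
\{u_1,u_2\}&0.1&6.6&208&50&10.6\\
\{u_3\}&0.1&6.6&64+40t+7t^2&50&10.6\\
\{u_1,u_3\},\ \{u_2,u_3\}&0.15&8.57&\frac{832}9+\frac{128}3t&75&10.5
\end{array}\]
In each case $H(c)<\gl$.
\end{proof}

Let $\pi^*$ be the penalty equal to $\|x-a(i)\|^2+60$ on $K_i$, for $i=1,2,3$. Write $R_n^*=R_n(\pi^*)$.

\begin{prop}\label{threefour}
For $n=3,4$ we have $R_n^*=V_n=W_3+(3-n)\gl$, and $\ga_n$ is the only minimizer for both $R_n^*$ and $V_n$. For $k\le2$ we have $R_k^*>V_3+(3-k)\gl$.
\end{prop}
\begin{proof}
Since $\phi<\pi^*$, every finite set $\ga$ satisfies
\begin{equation}\label{pointwise}
\phi(x)-\min\{\pi^*(x),\dist(x,\ga)^2\}\le\sum_{c\in\ga}\big(\phi(x)-\|x-c\|^2\big)_+\qquad(x\in K).
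\end{equation}
Integrating and using Lemma~\ref{cert}, we get $R(\pi^*;\ga)\ge W_3+(3-\card(\ga))\gl$.

Suppose that equality holds. Then $\ga\subset\ga_3\cup\ga_4$, and by continuity \eqref{pointwise} is an equality at every $x\in K$. So at each $x$, some $c\in\ga$ has $\|x-c\|^2\le\phi(x)$, and at most one has strict inequality. At $v_1$ and $v_2$, where $\phi=82$, this forces $a(1),a(2)\in\ga$. At $v_3$, where $\phi=66$, it shows that $\ga$ contains exactly one of $a(3)$ and $a(33)$. At $q$, where $123\le\phi<124=\|q-a(1)\|^2$, it shows that $\ga$ contains exactly one of $a(3)$ and $a(31,32)$. Thus $\ga$ is $\ga_3$ or $\ga_4$.

Finally, for $n=3,4$, Proposition~\ref{two} and scaling give $R_n^*\le V_n\le V(P;\ga_n)\le W_3+(3-n)\gl$. All the assertions follow.
\end{proof}

We now let the data vary among all triples of similarities of the plane and all probability vectors. The sets $\ga_2,\ga_3,\ga_4$, the penalty $\pi^*$, and $\gl=w_3g_1$ are defined by the same formulas as before.

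\begin{prop}\label{near}
The data \eqref{P0} have a neighborhood $\mathcal U$ on which $\C_2=\{\ga_2\}$, $g_2>wg_1$, and $P$ splits at every $n\ge3$.
\end{prop}
\begin{proof}
Let $\pi(x)=\|x-a(i)\|^2+10$ on $K_i$ for $i=1,2$, and let $\pi=s_3^2\,\pi^*\circ S_3^{-1}$ on $K_3$. We first show that the following hold near the data \eqref{P0}.
\begin{itemize}
\item[(a)] $\C_2=\{\ga_2\}$. For $n=3,4$, $P$ splits at $n$ and $R_n^*=V_n$. For $k\le2$, $R_k^*>V_3+(3-k)\gl$.
\item[(b)] $\pi<\pi^*$ on $K$, and $\pi(x)+\pi(y)<\|x-y\|^2$ for all $x,y$ in different pieces.
\item[(c)] $w=w_3$. For $i=1,2$, $s_i^2V<10$ and $w_ig_1<w_3\gl<10p_i$. Moreover,
\[\sum_{i=1}^2(w_iV+10p_i)>(1-w_3)\big((w_1+w_2)V+w_3V_3\big).\]
\end{itemize}

Identify $K$ with $I^{\mathbb N}$. As the data vary, the coding map varies continuously in the uniform norm, and the Bernoulli measure varies weakly continuously. So $V(P;\ga)$ and $R(\pi^*;\ga)$ are jointly continuous in the data and the points of $\ga$. By compactness, $V_k$ and $R_k^*$ are continuous in the data. By Propositions~\ref{two} and~\ref{threefour}, the minimizers for $V_2,R_3^*,R_4^*$ that lie in the convex hull of $K$ tend to the sets $\ga_2,\ga_3,\ga_4$ of $P_0$ as the data tend to \eqref{P0}.

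For $P_0$, every point of $K$ has a unique nearest element in each of these three sets, namely the centroid of its own part of the evident partition. This is checked at the vertices of $\tri_1,\tri_{31},\tri_{33}$. For $\ga_3$ and $\ga_4$ the squared distance to that element is less than $\pi^*$. Both facts persist for nearby data and nearby sets. So the minimizers induce the same partitions of $I^{\mathbb N}$ as for $P_0$, and no penalty is paid. In particular $R_n^*=V_n$ for $n=3,4$, so every optimal set is such a minimizer. This proves (a).

By continuity it suffices to check (b) and (c) for $P_0$. On $K_{3j}$ we have $\pi(y)=\|y-a(3j)\|^2+13.5$. So $\pi\le38$ on $K_1\cup K_2$, $\pi\le41.5$ on $K_3$, and $\pi\le20.5$ on $K_{31}$. In particular $\pi<\pi^*$. The squared distance from $\tri_1$ to each of $\tri_2,\tri_{32},\tri_{33}$ is at least $192$. By symmetry, only $x\in K_1$, $y\in K_{31}$ remains. Here $\|x-y\|^2-\pi(x)$ is affine in $x$. It is at least $192-38$ at $u_1$ and $u_2$, and at least $64-22$ at $u_3$, so it exceeds $20.5$. This proves (b). The inequalities in (c) hold because $V/16<9.82$, $0.9<1.62<2$, and $7.92>6.85$.

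We now prove by induction that $P$ splits at $n$ and $R_n^*=V_n$ for all $n\ge3$. By (a), we may assume $n\ge5$. By (b) and Lemma~\ref{glue},
\begin{equation}\label{chain}
V_n\ge R_n^*\ge R_n(\pi)\ge L_n.
\end{equation}
Here $\pi_3=\pi^*$. For $i=1,2$ we have $w_iR_0(\pi_i)=w_iV+10p_i$, and $R_k(\pi_i)=V_k$ for $k\ge1$ by (c) and Lemma~\ref{penalty}. Let $(n_1,n_2,n_3)$ attain $L_n$. If $n_3=n$, then \eqref{chain} gives $(1-w_3)R_n^*\ge\sum_{i=1}^2(w_iV+10p_i)$. This contradicts (c), since $R_n^*\le V_5\le(w_1+w_2)V+w_3V_3$. So $n_3<n$.

Raise each entry that is below the corresponding entry of $(1,1,3)$ to that value. Let $r$ be the total increase. Since $n\ge5$, we can lower the other entries by a total of $r$ without going below $(1,1,3)$. By (a) and (c), the raising reduces $\sum w_iR_{n_i}(\pi_i)$ by at least $rw_3\gl$. Lowering $n_i$ by one costs at most $w_ig_1<w_3\gl$ for $i=1,2$. Lowering $n_3$ from $k$ to $k-1$, where $4\le k<n$, costs $w_3g_{k-1}\le w_3\gl$, by the induction hypothesis and Lemma~\ref{split}.

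So $L_n$ is attained with $n_1,n_2\ge1$ and $3\le n_3<n$. Then $L_n=\sum w_iV_{n_i}\ge W_n\ge V_n$. Equality holds throughout \eqref{chain}, and $P$ splits at $n$ by Lemma~\ref{glue}. This completes the induction. Finally, $V_2\ge R_2^*>V_3+\gl$ gives $g_2>wg_1$.
\end{proof}

\section{A closed formula for all $n$}
We return to the original unit of length. A \emph{move} is a pair $(\go,k)$ with $\go\in I^*$ and $1\le k\le N-1$. Its \emph{gain} is $w_\go g_k$. Since $\sum w_i<1$, the gains are summable. List them with multiplicity as $\gamma_1\ge\gamma_2\ge\cdots$.

Call a finite set $\M$ of moves \emph{greedy} if no move outside $\M$ has a larger gain than a move in $\M$, and if $(\go,k)\in\M$ with $k>1$ implies $(\go,k-1)\in\M$. Let $k(\go)$ be the number of moves in $\M$ with first entry $\go$. A word $\go$ is \emph{terminal} for $\M$ if $k(\go)<N-1$ and $k(\tau)=N-1$ for every proper prefix $\tau$ of $\go$.

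\begin{theorem}\label{main}
Assume one of the following.
\begin{itemize}
\item[(A)] $P$ is well separated and $g_1\ge g_2\ge\dots\ge g_{N-1}$. The second requirement is automatic for $N\le3$.
\item[(B)] $N=3$, $d=2$, and the data of $P$ lie in the neighborhood $\mathcal U$ of Proposition~\ref{near}.
\end{itemize}
Then, for every $n\ge1$,
\[V_n=V-(\gamma_1+\dots+\gamma_{n-1}).\]
The optimal sets of $n$-means are exactly the sets
\begin{equation}\label{closed}
\bigcup_{\go\text{ terminal for }\M}S_\go(\gb_\go),\qquad\gb_\go\in\C_{k(\go)+1},
\end{equation}
where $\M$ is a greedy set of $n-1$ moves. In case {\rm(B)} we have $\C_1=\{\{m\}\}$, $\C_2=\{\{a(1,2),a(3)\}\}$, and
\[g_1=\frac{p_3}{1-p_3}\|a(3)-m\|^2,\qquad g_2=\frac{p_1p_2}{p_1+p_2}\|a(1)-a(2)\|^2.\]
\end{theorem}
\begin{proof}
By Lemma~\ref{gains} and Propositions~\ref{general} and~\ref{near}, in both cases $P$ splits at every $n\ge N$, and $g_1\ge\dots\ge g_{N-1}>wg_1$. So the $N-1$ moves $(\emptyset,k)$ have larger gains than all other moves. For $n<N$, the only greedy set is $\{(\emptyset,k):k<n\}$. Its only terminal word is $\emptyset$, and the assertions are trivial.

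Let $n\ge N$, and assume the assertions for smaller values. Write $\gamma(\M)$ for the total gain of $\M$. A set of $n-1$ moves with maximal total gain contains all the moves $(\emptyset,k)$. For any set $\M$ of $n-1$ moves containing them, put $\M_i=\{(\go,k):(i\go,k)\in\M\}$ and $n_i=\card(\M_i)+1$. Then $\sum n_i=n$ and $n_i<n$. Since $V-\sum_{k<N}g_k=V_N=\sum w_iV$, the induction hypothesis gives
\[V-\gamma(\M)=\sum_iw_i\big(V-\gamma(\M_i)\big)\ge\sum_iw_iV_{n_i}\ge W_n=V_n.\]
Equality holds exactly when $(n_i)$ attains $W_n$ and each $\M_i$ has maximal total gain for its size. This proves the formula for $V_n$. It also shows that $\M$ is greedy if and only if $(n_i)$ attains $W_n$ and each $\M_i$ is greedy. The terminal words for $\M$ are the words $i\go$ with $\go$ terminal for $\M_i$. So \eqref{closed} follows from Lemma~\ref{split}. The last assertion follows from Proposition~\ref{near} and \eqref{between}.
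\end{proof}

For $P_0$ we have $V=\frac{27}{176}$, $g_1=\frac9{128}$ and $g_2=\frac9{160}$. The gains are therefore
\[g_k\Big(\frac1{80}\Big)^j\Big(\frac3{20}\Big)^l\quad\text{with multiplicity}\quad2^j\binom{j+l}j\qquad(j,l\ge0,\ k=1,2).\]
Different triples $(j,l,k)$ give different numbers: the exponent of $3$ determines $l$, and $g_2/g_1=\frac45$ is not an integer power of $80$. List these numbers as $\Gamma_1>\Gamma_2>\cdots$, and let $M_1,M_2,\dots$ be their multiplicities.

\begin{theorem}\label{mainP0}
Let $P=P_0$ and $n\ge1$. Write $n-1=M_1+\dots+M_{r-1}+n'$ with $0\le n'<M_r$. Then
\[V_n=\frac{27}{176}-\sum_{i<r}M_i\Gamma_i-n'\,\Gamma_r,\qquad\card(\C_n)=\binom{M_r}{n'}.\]
The optimal sets are obtained by taking all moves of gain larger than $\Gamma_r$ and any $n'$ moves of gain $\Gamma_r$. Each terminal word $\go$ contributes $a(\go)$ if $k(\go)=0$, and contributes $a(\go1,\go2)$ and $a(\go3)$ if $k(\go)=1$.

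Equivalently, give an element $a(\go)$ the score $\frac{11}{24}E(K_\go)$, and an element $a(\go1,\go2)$ the score $\frac{44}{47}E(K_{\go1}\cup K_{\go2})$. Then $\C_{n+1}$ consists exactly of the sets obtained from members of $\C_n$ by splitting an element of largest score. Here $a(\go)$ is split into $a(\go1,\go2),a(\go3)$, and $a(\go1,\go2)$ is split into $a(\go1),a(\go2)$.
\end{theorem}
\begin{proof}
The error and the list of optimal sets are given by Theorem~\ref{main}. Different greedy sets give different optimal sets. This follows by induction, since for $n\ge3$ the set $S_i^{-1}(\ga\cap\tri_i)$ is the optimal set belonging to $\M_i$. The count follows.

The greedy sets of $n$ moves are exactly the sets obtained by adding a remaining move of largest gain to a greedy set of $n-1$ moves. Such a move has the form $(\go,k(\go)+1)$ with $\go$ terminal, and adding it performs the stated split. Since $E(K_{\go1}\cup K_{\go2})=w_\go(\frac1{40}V+g_2)=\frac{47}{120}w_\go V$, the two scores equal the gains $w_\go g_1$ and $w_\go g_2$. An element $a(\go3)$ that accompanies $a(\go1,\go2)$ never has the largest score, because $w_3g_1<g_2$.
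\end{proof}

\section{Some results and observations}
For $P_0$, Theorem~\ref{mainP0} gives the following values.
\[\begin{array}{c|ccccccccc}
n&3&4&5&6&7&8&9&10&11\\\hline
2816000\,V_n&75600&45900&22140&17685&14121&11646&9171&7191&5211\\
\card(\C_n)&1&1&1&1&1&2&1&2&1
\end{array}\]

\begin{remark}
The rule of \cite[Theorem~3.10]{PR} is the rule of Theorem~\ref{mainP0} without the factors $\frac{11}{24}$ and $\frac{44}{47}$. Applied to the optimal set of six-means
\[\{a(1),a(2),a(31),a(32),a(331,332),a(333)\},\]
it splits $a(1)$ or $a(2)$, and yields the error $\frac{15210}{2816000}$ reported there. Splitting $a(331,332)$ instead yields $\frac{14121}{2816000}$. So that theorem fails at $n=7$.
\end{remark}

Define $\theta\in(0,1)$ by $\sum w_i^\theta=1$, and put $D=2\theta/(1-\theta)$ and $h=-\sum w_i^\theta\log w_i$. The system is \emph{non-arithmetic} if some quotient $\log w_i/\log w_j$ is irrational. In that case the quantization coefficient is known to exist \cite{Po,GL3}. The closed formula gives its value.

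\begin{prop}
If $P$ satisfies {\rm(A)} or {\rm(B)} and is non-arithmetic, then
\[\lim_{n\to\infty}n^{2/D}V_n=\frac D2\Big(\frac{g_1^\theta+\dots+g_{N-1}^\theta}{\theta h}\Big)^{1/\theta}.\]
This applies to $P_0$, for which $\theta\approx0.33185$, $D\approx0.9934$, and the limit is approximately $0.242$. Let $\tilde\ga_n$ be any sequence obtained for $P_0$ by iterating the rule of \cite{PR} from $\ga_2$. Then, with $\varrho=\frac{47}{120}$,
\[\lim_{n\to\infty}\frac{V(P_0;\tilde\ga_n)}{V_n}=\frac{(1+\varrho^\theta)^{1/\theta-1}\big(1+\frac45\varrho^{\theta-1}\big)}{\big(1+(\frac45)^\theta\big)^{1/\theta}}\approx1.043.\]
In particular, $\tilde\ga_n$ is optimal for only finitely many $n$.
\end{prop}
\begin{proof}
Let $Z(x)=\card\{\go:w_\go\ge x\}$. The function $z(u)=e^{-\theta u}Z(e^{-u})$ vanishes for $u<0$, and for $u\ge0$ it satisfies $z(u)=e^{-\theta u}+\sum w_i^\theta z(u+\log w_i)$. This is a renewal equation whose step distribution is non-arithmetic with mean $h$. The key renewal theorem \cite[Section~XI.1]{Fe} gives $z(u)\to h^{-1}\int_0^\infty e^{-\theta v}dv$. Hence, as $x\to0$,
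\[Z(x)\sim\frac{x^{-\theta}}{\theta h},\qquad\sum_{w_\go<x}w_\go=\int_0^x\big(Z(y)-Z(x)\big)dy\sim\frac{x^{1-\theta}}{(1-\theta)h}.\]
By monotonicity, the words with $w_\go=x$ are negligible in both relations.

Fix $r_1,\dots,r_{N-1}>0$, and order the moves by decreasing priority $r_kw_\go$. Let $x$ be the priority of the $n$th move. Let $U_n$ be the total gain of all moves but the first $n-1$. Then
\[n\sim\frac{x^{-\theta}}{\theta h}\sum_kr_k^\theta,\qquad U_n\sim\frac{x^{1-\theta}}{(1-\theta)h}\sum_kg_kr_k^{\theta-1},\]
and so
\begin{equation}\label{limit}
n^{2/D}U_n\to\frac D2(\theta h)^{-1/\theta}\Big(\sum_kr_k^\theta\Big)^{1/\theta-1}\sum_kg_kr_k^{\theta-1}.
\end{equation}
All gains together add up to $(V-V_N)/(1-\sum w_i)=V$. So $U_n=V_n$ when $r_k=g_k$, which proves the first formula. The measure $P_0$ is non-arithmetic because $80^j\ne(20/3)^l$ for $j,l\ge1$.

Since $w<\varrho<1$, the rule of \cite{PR} performs the moves in the order given by $(r_1,r_2)=(1,\varrho)$. We claim that $V(P_0;\tilde\ga_n)=U_n$ for this order. For $n\le4$ the sets are the optimal ones, with $\tilde\ga_1=\{m\}$. For $n\ge5$, each of $\tri_1,\tri_2,\tri_{31},\tri_{32},\tri_{33}$ contains an element of $\tilde\ga_n$. These five triangles have diameter at most $\frac14$, while $\tri_1,\tri_2,\tri_3$ are at distance at least $\frac14$ from one another. So every point of $K_i$ has a nearest element in $\tri_i$. Each set $S_i^{-1}(\tilde\ga_n\cap\tri_i)$ is produced by the same rule, and the claim follows by induction.

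Now \eqref{limit} gives the stated ratio. It exceeds $1$ by H\"older's inequality
\[\sum_kg_k^\theta\le\Big(\sum_kg_kr_k^{\theta-1}\Big)^\theta\Big(\sum_kr_k^\theta\Big)^{1-\theta},\]
which is strict here because $\varrho\ne g_2/g_1$.
\end{proof}

\begin{remark}
The neighborhood $\mathcal U$ comes from a compactness argument, and we have not estimated its size. In case (A), formula \eqref{closed} takes the optimal sets with fewer than $N$ elements as its input. For $N=3$ the only nontrivial input is $\C_2$, which Lemma~\ref{twomeans} supplies when its hypothesis holds.
\end{remark}

\end{document}
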